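\documentclass[preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\csigma}{\Sigma_2^P}
\newcommand{\cpi}{\Pi_2^P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Complexity Bounds for Controllability of Temporal Networks with Conditions, Disjunctions, and Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal networks can combine uncertain durations with conditional and disjunctive constraints. Bhargava and Williams determined the complexity of strong, weak, and dynamic controllability for four such combinations and showed that all twelve problems lie in PSPACE. We give a short proof of their whole classification. One construction, with a timepoint for each variable and each clause of a formula, yields every lower bound for the disjunctive networks. The upper bounds come from evaluating the definitions directly. We take input constants to be rational and use their execution model, in which the scheduler can react instantaneously. We do not need their assumption that times have bounded precision.
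\end{abstract}

\end{frontmatter}

\section{Introduction}

A temporal plan may involve activities of uncertain length, constraints that apply only in some circumstances, and choices between alternative timings. Each of these features makes a model more faithful, and each can make it harder to decide whether the plan can be carried out. Bhargava and Williams \cite{bw} determined this cost for four kinds of network. Their classification is shown in Table \ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{l|lll}
 & Strong & Weak & Dynamic \\ \hline
CSTNU & in P & coNP-complete & PSPACE-complete \\
TCSPU & NP-complete & $\cpi$-complete & PSPACE-complete \\
DTNU & $\csigma$-complete & $\cpi$-complete & PSPACE-complete \\
CDTNU & $\csigma$-complete & $\cpi$-complete & PSPACE-complete
\end{tabular}
\caption{The complexity of controllability, with rational constants and the semantics of Section \ref{sec:background}. The three columns are Theorems \ref{thm:sc}, \ref{thm:wc}, and \ref{thm:dc}.}
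\label{tab:main}
\end{table}

This paper gives a simpler proof of the entire table. The main saving is in the lower bounds. The reductions in \cite{bw} simulate logic gates by graph coloring, using nine or ten timepoints per clause and an enumeration of their possible values. We use one timepoint per clause, whose position names a literal of that clause. The construction is correct for a one-line reason. It proves NP-, $\cpi$-, and PSPACE-hardness together, and exchanging the two players gives $\csigma$-hardness. For the upper bounds, interval arithmetic and negative-cycle tests replace the calls to a linear programming algorithm. Two short lemmas allow times to be arbitrary real numbers, whereas \cite{bw} assumes that every time has a fixed number of bits.

The proof in \cite{bw} also imports three hardness theorems \cite{cairo,dechter,morris} and a strong controllability algorithm \cite{vidal}. We prove what we need in their place. Apart from elementary linear algebra, we rely only on the negative-cycle test for simple temporal networks and on the standard completeness results for Boolean formulas.

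Several of the ideas come from earlier work. Choosing one literal per clause and forbidding complementary choices is Karp's reduction from satisfiability to clique \cite{karp}. Laying out quantifiers along the time axis, and using one long disjunction to punish inconsistent choices by nature, both appear in \cite{bw}. Our two reductions for conditional networks are pared-down versions of those of Tsamardinos, Vidal, and Pollack \cite{tsamardinos} and of Cairo and Rizzi \cite{cairo}. Eliminating durations one constraint at a time is due to Vidal and Fargier \cite{vidal}. The two lemmas on precision apply standard methods for the theory of real addition \cite{ferrante,koubarakis,sontag}.

\section{Background}
\label{sec:background}

\subsection{Base Temporal Networks}

\begin{defn}
\textbf{STN \cite{dechter}}\\
A Simple Temporal Network is a finite set of real variables, called \textit{timepoints}, together with finitely many constraints of the form $u-v\in[l,h]$.
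\end{defn}

For each constraint, the \textit{distance graph} of an STN has an edge $v\to u$ of weight $h$ and an edge $u\to v$ of weight $-l$. An STN has a solution if and only if this graph has no simple cycle of negative weight, and this can be tested in polynomial time \cite{dechter}.

STNs have been extended with disjunctions of constraints \cite{dechter,stergiou}, with constraints that depend on observed propositions \cite{tsamardinos}, and with durations that are chosen by \textit{nature} rather than by the \textit{scheduler} \cite{vidal}.

\subsection{Compositional Temporal Networks}

We define the network with all three features and obtain the others as special cases.

\begin{defn}
\textbf{CDTNU \cite{bw}}\\
A Conditional Disjunctive Temporal Network with Uncertainty consists of:
\begin{itemize}
\item a set $X_e$ of \textit{executable} timepoints and a set $X_c$ of \textit{contingent} timepoints;
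\item for each $c\in X_c$, one \textit{link} $c-a(c)\in D_c$, where $a(c)\in X_e$ and $D_c\subseteq[0,\infty)$ is a nonempty finite union of closed bounded intervals;
\item a set of propositions, each \textit{observed} at a specified timepoint;
\item a set of \textit{requirements} $\bigvee_k\bigl(\psi_k\rightarrow u_k-v_k\in[l_k,h_k]\bigr)$, where $u_k,v_k$ are timepoints and each \textit{label} $\psi_k$ is a possibly empty conjunction of literals.
\end{itemize}
\end{defn}

A \textbf{DTNU} (Disjunctive Temporal Network with Uncertainty) is a CDTNU without propositions. A \textbf{TCSPU} (Temporal Constraint Satisfaction Problem with Uncertainty) is a DTNU in which each requirement concerns a single pair of timepoints. Such a requirement reads $u-v\in S$ for a finite union of intervals $S$. A \textbf{CSTNU} (Conditional Simple Temporal Network with Uncertainty) is a CDTNU in which each requirement has one disjunct and each $D_c$ is one interval.

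Constants are rationals written in binary. After rescaling time, we may assume that they are integers of absolute value at most $L$, where $L\geq1$ has polynomially many bits. We write $N$ for the number of timepoints.

A \textit{situation} gives a truth value to each proposition and a duration $d_c\in D_c$ to each link. A \textit{schedule} gives a real time to each executable timepoint. Together they place each $c\in X_c$ at $a(c)+d_c$. A network is \textit{strongly controllable} if one schedule meets all requirements in every situation. It is \textit{weakly controllable} if every situation has a schedule that meets all requirements.

Dynamic controllability is defined by a game. We use the rules simulated by Algorithm 1 of \cite{bw}, with the observation of propositions made explicit. The current time $\tau$ starts at $0$, and a link is \textit{active} if $a(c)$ has occurred and $c$ has not. Each round proceeds as follows.
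\begin{enumerate}
\item The scheduler proposes a remaining executable timepoint, if there is one, and a time for it that is at least $\tau$.
\item For each active link, nature proposes an end time in $a(c)+D_c$ that is at least $\tau$.
\item The earliest proposal is carried out, $\tau$ advances to its time, and the other proposals lapse. Nature has precedence in a tie and breaks ties among its own proposals.
\item Nature announces the values of the propositions observed at the timepoint that has just occurred.
\end{enumerate}
Nature always has a legal move, since it can repeat a lapsed proposal. The game ends after $N$ rounds, and the scheduler wins if all requirements hold. The network is \textit{dynamically controllable} if the scheduler has a winning strategy. The prefixes SC-, WC-, and DC- denote the three decision problems.

\subsection{Polynomial Time Hierarchy}

The class $\csigma=\mathrm{NP}^{\mathrm{NP}}$ consists of the problems expressible as $\exists s\,\forall t\,R$, where $s,t$ are strings of polynomial length and $R$ is a polynomial-time test. The class $\cpi$ consists of their complements. All our reductions start from a formula
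$$\Phi=Q_1v_1\cdots Q_nv_n\;\phi,\qquad \phi=C_1\wedge\dots\wedge C_m,$$
where each $Q_i$ is a quantifier, each $C_j$ is a nonempty clause, and $m\geq1$. Deciding whether $\Phi$ is true is NP-complete for prefixes $\exists^*$, is $\cpi$-complete for prefixes $\forall^*\exists^*$, and is PSPACE-complete in general, even for strictly alternating prefixes \cite{karp,stockmeyer,wrathall}. As usual, $\Phi$ is true exactly when the existential player can force $\phi$ to hold in the game where the variables are set in order.

\section{Complexity}

We prove the lower bounds first and then match them. A lower bound for TCSPUs also holds for DTNUs, and a lower bound for any of the networks holds for CDTNUs. Upper bounds pass in the opposite direction.

\subsection{Hardness Results}

Given $\Phi$, assign a number to each literal by $\lambda(v_i)=3i$ and $\lambda(\neg v_i)=3i+1$. Two literals are complementary exactly when their numbers differ by $1$. Let $M=3n$. Take an origin $Z$, a timepoint $V_i$ for each variable, and a timepoint $W_j$ for each clause, subject to
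\begin{equation}
\label{eq:place}
V_i-Z\in\{3i,\,3i+1\},\qquad W_j-Z\in\{M+\lambda(\ell):\ell\in C_j\}.
\end{equation}
The position of $V_i$ says which of $v_i$ and $\neg v_i$ is true, and the position of $W_j$ names a literal of $C_j$. A \textit{clash} is a pair $i,j$ with $W_j-V_i=M\pm1$. Thus $W_j$ takes part in a clash exactly when the literal it names is false, and we obtain:
\begin{quote}
$(\ast)$\quad Once the $V_i$ are placed, the $W_j$ can be placed without a clash if and only if the assignment given by the $V_i$ satisfies $\phi$.
\end{quote}

\begin{lemma}
\label{lem:tcspu}
SC-TCSPU is NP-hard, WC-TCSPU is $\cpi$-hard, and DC-TCSPU is PSPACE-hard.
\end{lemma}

\begin{proof}
Make $V_i$ contingent when $Q_i=\forall$, and make all other timepoints executable. Each constraint in (\ref{eq:place}) is accordingly a link or a requirement. Under (\ref{eq:place}) each $W_j-V_i$ is an integer in $[0,2M]$, so we can forbid clashes by requiring
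$$W_j-V_i\in[0,M-2]\cup[M,M]\cup[M+2,2M]\qquad\text{for all } i,j.$$
This is a TCSPU. If the prefix is $\exists^*$, then by $(\ast)$ it is strongly controllable exactly when $\Phi$ is true. If the prefix is $\forall^*\exists^*$, then by $(\ast)$ it is weakly controllable exactly when $\Phi$ is true.

Now let the prefix be arbitrary. Unless the scheduler loses by violating (\ref{eq:place}), the timepoints $V_1,\dots,V_n$ occur in this order, in disjoint windows, and before every $W_j$. Lapsed proposals bind neither player. So the owner of $V_i$ chooses $v_i$ after $v_1,\dots,v_{i-1}$ are known and before any later variable is fixed, and the scheduler places the $W_j$ knowing the whole assignment. By $(\ast)$ this is the game for $\Phi$, so the network is dynamically controllable exactly when $\Phi$ is true.
\end{proof}

\begin{lemma}
\label{lem:dtnu}
SC-DTNU is $\csigma$-hard.
\end{lemma}

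\begin{proof}
Let $\Phi$ have prefix $\forall^*\exists^*$, and exchange the players in (\ref{eq:place}). That is, $Z$ and the $V_i$ with $Q_i=\forall$ are executable, while the other $V_i$ and all the $W_j$ are contingent. Add one requirement, which says that there is a clash:
$$\bigvee_{i,j}\bigl(W_j-V_i=M-1\ \vee\ W_j-V_i=M+1\bigr).$$
A schedule obeying (\ref{eq:place}) is an assignment to the universal variables. By $(\ast)$, nature can avoid a clash exactly when this assignment extends to one that satisfies $\phi$. Hence the DTNU is strongly controllable exactly when $\Phi$ is false.
\end{proof}

These two lemmas cover all the hardness results proved in \cite{bw}. The lower bounds for CSTNUs are quoted there from the literature, and we prove them to keep the argument self-contained. The first reduction below follows \cite{tsamardinos}. The second follows the plan of \cite{cairo}, in which the scheduler requests the value of a proposition and wins outright if nature refuses. Each of our stages has one auxiliary proposition and four constraints, where theirs has two and seven.

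\begin{lemma}
\label{lem:cstnu}
WC-CSTNU is coNP-hard and DC-CSTNU is PSPACE-hard, even without contingent timepoints.
\end{lemma}

\begin{proof}
For weak controllability, take timepoints $Y_0,\dots,Y_m$, and let the variables of $\phi$ be propositions observed at $Y_0$. Require $Y_m=Y_0$, and require $\ell\rightarrow Y_j-Y_{j-1}=1$ for each $j$ and each $\ell\in C_j$. If a situation satisfies every clause, the equations in force form an inconsistent cycle. Otherwise the cycle is broken and they have a solution. So the network is weakly controllable exactly when $\phi$ is unsatisfiable.

For dynamic controllability, let $\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\phi$. Take timepoints $Z$, $B_1,\dots,B_{n+1}$, and $A_i,H_i,R_i$ for $1\leq i\leq n$. The propositions $x_i$ and $y_i$ are observed at $R_i$, and a new proposition $q_i$ is observed at $A_i$. Measure time from $Z$, and require $B_1=2$, $R_i=2i+1$, and
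\begin{align}
q_i&\ \rightarrow\ H_i=B_i, \label{eq:h}\\
x_i&\ \rightarrow\ B_{i+1}=A_i+2, \label{eq:true}\\
\neg x_i\wedge\neg q_i&\ \rightarrow\ B_{i+1}=H_i+2, \label{eq:false}\\
\neg C_j&\ \rightarrow\ B_{n+1}=2n+3 \label{eq:clause}
\end{align}
for all $i\leq n$ and $j\leq m$. Call a timepoint with index $i$ \textit{early} if it occurs by time $2i$, and \textit{late} otherwise.

Suppose that $\Phi$ is false. Nature makes $q_i$ true exactly when $A_i$ and $H_i$ are both late, which is known when $A_i$ occurs. It makes $x_i$ true exactly when $A_i$ is early, which is known at time $2i+1$. It chooses the $y_i$ by the universal player's winning strategy, so some clause ends up false. Assume that all requirements hold. If $B_i$ is early, then (\ref{eq:h}) forces $q_i$ to be false, so $A_i$ or $H_i$ is early. Then $B_{i+1}$ is early, by (\ref{eq:true}) if $A_i$ is early and by (\ref{eq:false}) if it is not. Since $B_1$ is early, so is $B_{n+1}$. This contradicts (\ref{eq:clause}).

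Suppose that $\Phi$ is true. The scheduler uses only the times $2i$ and $2i+1$ for timepoints with index $i$. At stage $i$ it executes $B_i$ early and \textit{requests} the value of $x_i$ given by the existential player's winning strategy:
\begin{itemize}
\item To request true, it executes $A_i$ early. It then executes $H_i$ early if $q_i$ is true and late if $q_i$ is false.
\item To request false, it executes $H_i$ early and $A_i$ late.
\end{itemize}
Either way (\ref{eq:h}) holds. Exactly one of (\ref{eq:true}) and (\ref{eq:false}) is in force, or neither. The timepoint on the right of the one in force is early if nature grants the request and late if nature refuses it. So after a granted request, the scheduler goes on to the next stage with $B_{i+1}$ early. If all requests are granted, then $\phi$ holds and (\ref{eq:clause}) is vacuous. After a refusal, the scheduler executes every timepoint with index above $i$ late, which meets all remaining requirements, including (\ref{eq:clause}).
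\end{proof}

\subsection{Completeness}

Each definition of controllability is already a sequence of quantifiers followed by an easy test. To evaluate it, we need to know that numbers with polynomially many bits suffice. This is assumed in \cite{bw}, and it is the only purpose of Lemmas \ref{lem:short} and \ref{lem:witness}. If times are instead fixed-point numbers with polynomially many bits, both lemmas can be skipped. The other arguments then apply to intervals of grid points, because the reductions need only small integer times and a solvable STN with constants on a grid has a solution on that grid.

A \textit{difference game} has $K$ moves. In move $k$, a predetermined player announces a string and a real number $r_k$, and we put $r_0=0$. The winner depends only on the strings and on the signs of the numbers $r_i-r_j-b$, for $0\leq i,j\leq K$ and integers $|b|\leq L$. Call move $k$ \textit{short} if $r_k$ is a multiple of $2^{-k}$ and $|r_k|\leq k(2^KL+1)$. Such a number has $O(K+\log L)$ bits. The next proof is the test-point method of Ferrante and Rackoff \cite{ferrante}.

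\begin{lemma}
\label{lem:short}
After any sequence of short moves in a difference game, a player who has a winning move has a short winning move. In particular, restricting both players to short moves does not change the winner.
\end{lemma}

\begin{proof}
Let $L_k=2^{K-k}L$. Call two positions after $k$ moves \textit{alike} if they have the same strings and the same signs of $r_i-r_j-b$ for all $i,j\leq k$ and integers $|b|\leq L_k$. We show by downward induction on $k$ that alike positions have the same winner. For $k=K$ this is the definition.

For $k<K$, call the numbers $r_i+b$, with $i\leq k$ and $b$ an integer satisfying $|b|\leq L_{k+1}$, the \textit{breakpoints} of a position. Since $L_k=2L_{k+1}$, the breakpoints of alike positions are ordered in the same way, ties included. Any move from one position can therefore be matched by a move from the other that has the same string and the same place among the breakpoints. The resulting positions are alike, which completes the induction.

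It follows that $r_{k+1}$ matters only through its place among the breakpoints. We may thus replace it by a breakpoint, by the midpoint of two consecutive breakpoints, or by the number one beyond the first or last breakpoint. If the earlier moves were short, then so is this one.
\end{proof}

\subsubsection{Strong Controllability}

\begin{theorem}
\label{thm:sc}
For networks with rational constants, SC-CSTNU is in P, SC-TCSPU is NP-complete, and SC-DTNU and SC-CDTNU are $\csigma$-complete.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas \ref{lem:tcspu} and \ref{lem:dtnu}.

Strong controllability of a CDTNU is a difference game. The scheduler announces the executable times, and then nature announces the contingent times and the truth values. The scheduler wins if some link is violated or all requirements hold. By Lemma \ref{lem:short}, both players can be restricted to short moves, so the problem is in $\csigma$.

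For the other two cases, put $a(u)=u$ and $D_u=\{0\}$ for executable $u$. For $u\neq v$, let $\Delta_{uv}=\{d-d':d\in D_u,\ d'\in D_v\}$, and let $\Delta_{uu}=\{0\}$. A schedule meets a requirement $u-v\in S$ for all durations exactly when
\begin{equation}
\label{eq:contain}
a(u)-a(v)+\Delta_{uv}\subseteq S.
\end{equation}
In a TCSPU, both sides are unions of polynomially many intervals, so (\ref{eq:contain}) can be checked by sorting their endpoints. By Lemma \ref{lem:short}, a strongly controllable network has a successful schedule made of short moves. This schedule is a certificate, so SC-TCSPU is in NP.

In a CSTNU, the schedule must work for all truth values. We may therefore delete the requirements whose labels are contradictory and erase the other labels. Now $S=[l,h]$ and $\Delta_{uv}=[\alpha,\beta]$ are intervals, and (\ref{eq:contain}) reads $l-\alpha\leq a(u)-a(v)\leq h-\beta$. These constraints form an STN on $X_e$, which can be checked in polynomial time.
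\end{proof}

\subsubsection{Weak Controllability}

Fix a situation and discard the requirements that hold because one of their labels is false. A \textit{selection} picks one disjunct from each remaining requirement. Together with the equations $c-a(c)=d_c$, a selection is an STN. Call the situation \textit{bad} if none of these STNs has a solution. A network fails to be weakly controllable exactly when it has a bad situation.

\begin{lemma}
\label{lem:witness}
If a CDTNU has a bad situation, then it has one whose durations are rationals with polynomially many bits.
\end{lemma}

\begin{proof}
Take a bad situation with durations $d$, and keep its truth values. For each selection, choose a simple negative cycle in the distance graph. Its weight is an affine function $f(d)$, with coefficients in $\{-1,0,1\}$ and an integer constant term of absolute value at most $NL$. For each link, let $I_c$ be one of the given intervals of $D_c$ that contains $d_c$. Consider the polytope of pairs $(d',\varepsilon)$ with
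$$d'_c\in I_c\ \text{ for all } c,\qquad 0\leq\varepsilon\leq1,\qquad f(d')+\varepsilon\leq0\ \text{ for all chosen } f.$$
There are finitely many $f$, so it contains $(d,\varepsilon)$ for some $\varepsilon>0$. It therefore has a vertex $(d',\varepsilon')$ with $\varepsilon'>0$. Every chosen cycle is still negative at $d'$, so this situation is bad. A vertex is determined by $|X_c|+1$ tight inequalities, so by Cramer's rule it has polynomially many bits.
\end{proof}

\begin{theorem}
\label{thm:wc}
For networks with rational constants, WC-CSTNU is coNP-complete, and WC-TCSPU, WC-DTNU, and WC-CDTNU are $\cpi$-complete.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas \ref{lem:tcspu} and \ref{lem:cstnu}. To refute weak controllability, guess a situation of the size given by Lemma \ref{lem:witness} and check that it is bad. Whether some selection has a solution is an NP question, so one oracle call suffices and WC-CDTNU is in $\cpi$. A situation of a CSTNU has only one selection, so no oracle is needed and WC-CSTNU is in coNP.
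\end{proof}

\subsubsection{Dynamic Controllability}

\begin{theorem}
\label{thm:dc}
For networks with rational constants, executed by the rules of Section \ref{sec:background}, DC-CSTNU, DC-TCSPU, DC-DTNU, and DC-CDTNU are PSPACE-complete.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas \ref{lem:tcspu} and \ref{lem:cstnu}.

The execution game of a CDTNU has $N$ rounds. After padding with dummy moves, each round has one move by the scheduler and $N$ moves by nature. The real numbers are the proposed times. Strings of polynomial length carry the names of timepoints, the tie-breaks, and the truth values. The first player to break a rule loses. Every rule and every requirement uses times only by comparing a difference $r_i-r_j$ with $0$ or with a constant of the network. This is therefore a difference game with $K=N(N+1)$.

By Lemma \ref{lem:short}, we may restrict both players to short moves. A play then has polynomially many bits, and its winner can be computed in polynomial time. A depth-first evaluation of the game tree stores only the current play, so it runs in polynomial space.
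\end{proof}

\section{Discussion and Conclusions}

Theorems \ref{thm:sc}--\ref{thm:dc} establish every entry of Table \ref{tab:main}. All our reductions use integers of size $O(n)$, so the lower bounds also hold when constants are written in unary.

The proof shows why TCSPUs and DTNUs differ only in the strong column. The absence of a clash is a conjunction of constraints on pairs, so a TCSPU can require it. This suffices for weak and dynamic controllability, where the scheduler can place the clause timepoints after seeing the assignment. In strong controllability nature moves last, so the clause timepoints go to nature, and the scheduler needs the presence of a clash. That is a disjunction across many pairs. When every requirement concerns a single pair, (\ref{eq:contain}) removes nature's move altogether.

We have treated dynamic controllability under one set of execution rules. Other conventions about reaction times are in use, for example in \cite{cairo}. Lemma \ref{lem:short} does not depend on our choice, and it applies to any convention that can be written as a difference game.

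\end{document}
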